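# The minimax rate in the targeted Bernstein–von Mises theorem, and its trade-off with coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz, Savenkov and Kamel showed that a posterior built from a prior on a class proportion alone merges in total variation with an efficient normal distribution. We determine how fast this can happen, and what speed costs in coverage. Suppose that the labeling odds and the outcome regression have Hölder smoothness $\alpha$ and $\beta$ in dimension $d$, and put $s=(\alpha+\beta)/d>1/2$ and $\gamma=\min(\alpha,\beta)$. The minimax total variation rate is $n^{-(2s-1)/(4s+2)}\vee n^{-\gamma/(2\gamma+d)}$. A targeted posterior attains it with no smoothness assumption on the covariate density. Any posterior within distance $\epsilon$ of the efficient normal has coverage error at least of order $n^{1/2-s}\epsilon^{-2s}$, and we attain this order for $\epsilon$ down to a small negative power of $n$. In particular, the Bernstein–von Mises property is compatible with coverage error $O(n^{-j/2})$ if and only if $\alpha+\beta>(j+1)d/2$.

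## 1. Introduction

A posterior distribution can be read as a statement of belief or as a source of confidence intervals, and Bernstein–von Mises theorems allow both readings at once. In non-parametric problems, belief is usually available only about a low-dimensional target. Targeted Bayesian learning therefore asks for a prior on that target alone. Díaz, Savenkov and Kamel (2019), hereafter DSK, studied this approach for the proportion of cases in unlabeled data. They proved that the posterior merges in total variation with a normal distribution. They deduced that credible intervals have asymptotically nominal coverage when the product of two nuisance errors is $o_P(n^{-1/2})$. Neither conclusion comes with a rate.

Susmann and Chambaz (2023) extended the method to marginal structural models. Other routes to first-order theorems include adjusted priors (Ray and van der Vaart, 2020; Breunig et al., 2025), corrected posteriors (Yiu et al., 2025; Sert et al., 2025) and orthogonal losses (Javurek et al., 2026).

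Less is known about rates. For semiparametric regression models, Yang et al. (2015) bound the total variation distance by $\sqrt n$ times the squared nuisance rate, up to logarithms; see also Cheng and Kosorok (2008). Rosa (2026) gives bounded-Lipschitz upper bounds in white noise and histogram models. Berry–Esseen bounds for debiased estimators (Chernozhukov et al., 2021; Qiu, 2025) contain a term of order $n^{-1/2}$. Higher-order coverage is classical for parametric models and means (Welch and Peers, 1963; Hall, 1983), and has been optimized for local polynomial intervals (Calonico et al., 2022).

In this paper we give both conclusions of the DSK theorem sharp rates. Theorem 1 bounds the total variation distance for arbitrary initial nuisance estimators. Theorem 2 constructs a likelihood for the target that is correct up to an explicit bias and an arbitrarily high power of $n^{-1}$. Theorem 3 shows that, over Hölder classes, no procedure improves on either bound. It also shows that the two goals conflict: forcing a posterior closer to the efficient normal worsens the best coverage it can have. To our knowledge the minimax rate, this trade-off, and the resulting smoothness thresholds for higher-order coverage are new.

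Several ingredients have precedents. Efficient estimation for $s>1/2$ without density smoothness is due to Liu et al. (2017); see also McClean et al. (2024). Double cross-fitting and the form of the bound in Theorem 1 come from Newey and Robins (2018), who obtain such remainders for the expected conditional covariance and, under further restrictions, for missing data means. Our nuisance updates are a stochastic version of cascadic multigrid (Bornemann and Deuflhard, 1996). Conditioning on an estimator follows Doksum and Lo (1990). Theorem 2 uses products of independent copies to estimate an exponential (Wagner, 1987) and samples from the positive part of a signed kernel (Lou et al., 2024). The lower bounds use the sign mixtures of Robins et al. (2009).

## 2. Inferential problem

We observe $n$ independent copies of $Z=(X,L,LY)\sim P$, where $L$ indicates that the binary outcome $Y$ is available. For $j=0,1$, let $r_j=P(L=j)$, let $P_j$ be the law of $Z$ given $L=j$, and let $N_j$ be the number of observations in class $j$. Put $m(x)=E(Y\mid L=1,X=x)$ and $g(x)=P(L=1\mid X=x)$. The density of the unlabeled covariates with respect to the labeled ones is $\rho=r_1(1-g)/(r_0g)$. The target is
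$$\theta=P_0m,$$
which equals $E(Y\mid L=0)$ when labels are missing at random. With $\phi_0=m-\theta$ and $\phi_1=\rho(Y-m)$, the efficient influence function and efficiency bound are
$$\lambda=\frac{1-L}{r_0}\phi_0+\frac{L}{r_1}\phi_1,\qquad V=\sum_j \frac{P_j\phi_j^2}{r_j}.$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_1)$, and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. Fix $c_0\in(0,1/4]$.

**A1 (Overlap and non-degeneracy).** $r_0,r_1,V\ge c_0$ and $\rho\le1/c_0$.

**A2 (Features).** A known feature $U=U(X)\in[0,1]^d$ has a density under $P_1$ with values in $[c_0,1/c_0]$.

A2 can always be met by appending an independent uniform variable to $X$. A1 gives $c_0\le V\le2c_0^{-2}\theta(1-\theta)$, so $\theta$ is bounded away from $0$ and $1$.

The Hölder model $\mathcal H$ consists of the laws that satisfy A1 and A2 with $U=X$ and have $\|\rho\|_{C^\alpha},\|m\|_{C^\beta}\le1/c_0$, where $\alpha,\beta>0$.

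Let $\Pi_n$ be any data-dependent, possibly randomized, distribution on $\mathbb R$, and let $P_n$ be the empirical measure. The two conclusions of DSK are measured by
$$\mathrm{bvm}_P=\Big[E\,\mathrm{TV}^2\{\Pi_n,\ N(\theta+P_n\lambda,V/n)\}\Big]^{1/2},$$
$$\mathrm{cal}_P=\sup_{0<t<1}\big|P\{\Pi_n((-\infty,\theta])\le t\}-t\big|.$$
For a continuous posterior, $\mathrm{cal}_P$ is the largest coverage error of a one-sided credible bound. Equal-tailed intervals err by at most twice as much. Without a subscript, bvm and cal denote suprema over $\mathcal H$.

All statements are for sufficiently large $n$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $c_0$, $d$, the parameters $q$ and $a$ below, the Lipschitz constant of the log prior, and, in $\mathcal H$, on $\alpha$ and $\beta$.

## 3. Non-parametric efficient frequentist estimation

### 3.1 Multiscale updating of the nuisance parameters

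Let $\hat m\in[0,1]$ and $\hat\rho\in[0,1/c_0]$ be initial estimators obtained from other data and treated as fixed. They may be identically zero.

Divide $[0,1]^d$ into $k_\ell=2^{\ell d}$ dyadic cubes of level $\ell$. Let $\mathcal S_\ell$ be the space of functions of $U$ that are polynomials of degree at most $q$ on each cube. Let $K_\ell$ be the kernel of the Lebesgue-orthogonal projection onto $\mathcal S_\ell$. Choose a level $\ell_1$, and put $k=k_{\ell_1}$ and $\ell_0=\lfloor0.9\,\ell_1\rfloor$.

A *batch* of size $N$ from class $j$ is either $N$ draws from $P_j$ (a fixed batch) or a Poisson$(N)$ number of them (a Poisson batch). In both cases $\hat P_jh=N^{-1}\sum_ih(Z_i)$.

A *run* with integer parameter $\nu$ starts from $(m_0,\rho_0)=(\hat m,\hat\rho)$ and makes $J$ steps at each level $\ell=\ell_0,\dots,\ell_1$ in turn. Each step uses a fresh batch of size $\nu k_\ell$ from each class:
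$$\begin{aligned}
m_t(x)&=m_{t-1}(x)+c_0\hat P_1[K_\ell(x,X)\{Y-m_{t-1}(X)\}],\\
\rho_t(x)&=\rho_{t-1}(x)+c_0\hat P_0K_\ell(x,X)-c_0\hat P_1[K_\ell(x,X)\rho_{t-1}(X)].
\end{aligned}$$
The batch sizes total at most $2J\nu k$ per class. Denote the output by $(\tilde m,\tilde\rho)$ and its expectation by $(\bar m,\bar\rho)$.

**Lemma 1.** Assume A1 and A2. There is $J=J(c_0,d,q)$ such that, for each $p\ge2$ and all $\nu\ge\nu_0(p)$, the following statements and their analogues for $\rho$ hold.

(a) $\sup_x\|\tilde m(x)\|_p\lesssim1$.

(b) $\operatorname{var}\langle h,\tilde m\rangle\lesssim\|h\|^2/(\nu k)$ for every $h$, and $E\|\tilde m-\bar m\|^2\lesssim1/\nu$.

(c) The function $\bar m$ depends on neither $\nu$ nor the type of batch, and $\|\bar m-m\|\le\|\hat m-m\|$. If $\hat m-m$ is a function of $U$ with $C^\beta$ norm at most $1/c_0$ and $\beta\le q$, then $\|\bar m-m\|\lesssim k^{-\beta/d}$.

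The performance of our procedures is governed by
$$\eta=\|\bar m-m\|+\|\bar\rho-\rho\|,\qquad b=\langle\bar\rho-\rho,\bar m-m\rangle .$$

### 3.2 Cross-fitted estimation

Take three folds $f\in\mathbb Z_3$, each containing a batch of size $n_j$ from class $j$. Within fold $f$, carry out a run on disjoint sub-batches with $\nu=\lfloor\min_jn_j/(2Jk)\rfloor$, and call its output $(\tilde m^f,\tilde\rho^f)$. Poisson batches are subdivided by independent thinning. For a centering constant $\check\theta$, define
$$\hat\theta=\check\theta+\frac13\sum_f\big(\hat P^f_0\tilde\phi^f_0+\hat P^f_1\tilde\phi^f_1\big),\qquad \tilde\phi_0^f=\tilde m^{f+1}-\check\theta,\quad\tilde\phi_1^f=\tilde\rho^{f+2}(Y-\tilde m^{f+1}).\tag{1}$$
With fixed batches, $\check\theta$ cancels.

**Lemma 2.** Suppose that $n_0,n_1\asymp n$ and $\nu\ge\nu_0(2)$. Put $\mathsf L=\frac13\sum_{f,j}\hat P_j^f\phi_j$. Then
$$\sqrt n(\hat\theta-\theta+b)=\sqrt n\,\mathsf L+R_1+R_2,$$
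where $R_1$ and $R_2$ are centered, $\|R_1\|_2\lesssim\eta+|\check\theta-\theta|$, $\|R_2\|_2\lesssim\sqrt{k/n}$, and $\operatorname{cov}(\mathsf L,R_2)=0$.

## 4. Targeted non-parametric Bayesian estimation

**Posterior distribution.** Given a prior $\Pi$ on $[0,1]$ and statistics $(T,\hat v)$, we use
$$\Pi_n(d\vartheta)\propto\exp\{-n(T-\vartheta)^2/(2\hat v)\}\,\Pi(d\vartheta).\tag{2}$$
The statistic $\hat v$ is always clipped to $[c_0/2,c_0^{-2}]$. If some $N_j<c_0n/2$, or if a construction runs out of data, we set $(T,\hat v)=(1/2,c_0)$.

**Relation to the least favorable submodel.** DSK transfer the prior to the parameter $\varepsilon$ of an estimated least favorable submodel through a plug-in map, update it, and map back. Suppose that their log-likelihood $\mathcal L$ is strictly concave with maximizer $\hat\varepsilon$. Replace the plug-in map by the increasing bijection
$$\varepsilon\mapsto T+(\hat v/n)^{1/2}\operatorname{sign}(\varepsilon-\hat\varepsilon)\,[2\{\mathcal L(\hat\varepsilon)-\mathcal L(\varepsilon)\}]^{1/2}.$$
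The same three steps then return (2), in which the submodel has canceled. Our upper bounds concern this modified posterior. The lower bounds apply to every posterior, including theirs.

### 4.1 Bernstein–von Mises convergence with a rate

Use fixed batches with $n_j=\lfloor N_j/3\rfloor$ and put $T=\hat\theta$. Let $\hat v$ be the clipped value of $\sum_j(n/N_j)s_j^2$, where $s_j^2$ is the empirical variance of $\tilde\phi_j^0$ over the class-$j$ batch of fold $0$.

**Theorem 1 (Bernstein–von Mises).** Assume A1 and A2, and let $k\le\delta_0n$ for a small constant $\delta_0$. If the prior has a Lipschitz log-density on $[0,1]$, then
$$\mathrm{bvm}_P\lesssim\sqrt{k/n}+\eta+\sqrt n\,|b|.\tag{3}$$
If $P$ is fixed and the right side tends to zero, then $\mathrm{bvm}_P\to0$ for every prior whose density is continuous and positive at $\theta$.

By Lemma 1(c), $|b|\le\|\hat\rho-\rho\|\,\|\hat m-m\|$. Thus consistent learners that satisfy the product-rate condition of DSK still suffice, on any covariate space. Take $k=1$ and fit the learners on a held-out fraction of the sample that tends to zero slowly enough. This changes $\sqrt nP_n\lambda$ only by $o_P(1)$.

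### 4.2 Coverage beyond the parametric order

We next construct $(T,\hat v)$ so that the likelihood in (2) is essentially the true conditional likelihood of $T$. Fix $a\ge1$ and put
$$K=\lceil3a+6\rceil,\quad p=40a+100,\quad D=2J\nu_0(p),\quad\delta=k/n,\quad R=n^{0.01}.$$
Cut the observations of each class into consecutive Poisson batches, and use them as follows.

**Replicates.** Form $K$ independent sets of three folds. The first has $n_j=\{N_j-(3KD+D+2)k\}/3$ and comes first in each class. The others have $n_0=n_1=Dk$.

**Pilot.** Four further runs with $\nu=\nu_0(p)$ give independent $\tilde m,\tilde m',\tilde\rho,\tilde\rho'$. With one more batch of size $k$ from each class, put $\check\theta=\hat P_0\tilde m$ and
$$\hat V=\frac n{N_0}\{\hat P_0(\tilde m\tilde m')-\check\theta^2\}+\frac n{N_1}\hat P_1\{\tilde\rho\tilde\rho'(Y-\tilde m)(Y-\tilde m')\}.$$
Let $\hat v$ be the clipped value of $\hat V+D'\delta$, for a sufficiently large constant $D'$.

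**Randomization.** Let $\hat\theta_i$ be the estimator (1) from replicate $i$. Write $\sqrt n(\hat\theta_i-\check\theta)=\sum_cS_{ci}$, where $S_{ci}$ collects the summands of (1) whose $U$ lies in the level-$\ell_0$ cube $c$. With $v=\hat v$, define
$$\Psi(z)=\prod_c\sum_{i=0}^K\frac{z^i}{i!}S_{c1}\cdots S_{ci},\qquad F(y)=\frac1{2\pi}\int_{-R}^Re^{-\mathrm i\omega y-v\omega^2/2}\,\Psi(\mathrm i\omega)\,d\omega.\tag{4}$$
The function $F$ is real. Draw $W$ from the density on $[-n,n]$ proportional to $\max(F,0)$, or uniformly if that function vanishes. Set $T=\check\theta+W/\sqrt n$.

**Theorem 2 (A nearly exact likelihood).** Assume A1 and A2, $n^{-0.01}\le\delta\le\delta_0$, and $\eta\le\delta$. Then:

(i) The joint law of $\hat v$ and $(n/\hat v)^{1/2}(T-\theta+b)$ is within $O(n^{-a})$, in total variation, of the product of the law of $\hat v$ and $N(0,1)$.

(ii) The conclusions of Theorem 1 hold.

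(iii) Under the uniform prior, $\mathrm{cal}_P\lesssim\sqrt n\,|b|+n^{-a}$.

Part (i) does not involve the prior. For every prior, including priors that have atoms or depend on $n$, the posterior therefore has the same law as in an exact Gaussian experiment, up to total variation $O(\sqrt n|b|+n^{-a})$.

### 4.3 Optimality

Let $s=(\alpha+\beta)/d$, $\gamma=\min(\alpha,\beta)$, and
$$\epsilon_n^*=\max\big\{n^{-(2s-1)/(4s+2)},\ n^{-\gamma/(2\gamma+d)}\big\}.$$

**Theorem 3 (Minimax rate and trade-off).** Let $s>1/2$. There is $c_1>0$ such that the following hold over $\mathcal H$.

(i) $\inf_{\Pi_n}\mathrm{bvm}\asymp\epsilon_n^*$. The posterior of Theorem 1 attains this rate for every prior with Lipschitz log-density.

(ii) For $\epsilon_n^*\le\epsilon\le c_1$, every $\Pi_n$ with $\mathrm{bvm}\le\epsilon$ has
$$\mathrm{cal}\gtrsim n^{1/2-s}\epsilon^{-2s}.$$

(iii) For $n^{-c_1}\le\epsilon\le c_1$, the uniform-prior posterior of Theorem 2 can be tuned so that $\mathrm{bvm}\le\epsilon$ and $\mathrm{cal}\lesssim n^{1/2-s}\epsilon^{-2s}$.

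Parts (ii) and (iii) show that, for $s>1/2$ and $j\ge1$, one can have both $\mathrm{bvm}\to0$ and $\mathrm{cal}=O(n^{-j/2})$ exactly when $\alpha+\beta>(j+1)d/2$.

For comparison, inserting minimax nuisance rates into a product bound gives $n^{1/2-\alpha/(2\alpha+d)-\beta/(2\beta+d)}$. This is always polynomially larger than $\epsilon_n^*$. When $\alpha=\beta=d$ it is $n^{-1/6}$, whereas $\epsilon_n^*=n^{-3/10}$. In the same model, a posterior with $\mathrm{bvm}\le1/\log n$ can have coverage error of order $n^{-3/2}\log^4n$, and no smaller.

## 5. Discussion and extensions

The trade-off has a simple source. Removing bias at resolution $k$ leaves a coverage error of order $\sqrt n\,k^{-s}$ and adds noise of relative size $\sqrt{k/n}$. Theorem 3 says that no procedure avoids this exchange.

Some limits should be noted. For $\epsilon$ between $\epsilon_n^*$ and $n^{-c_1}$ we prove only the lower bound on cal. The criterion cal counts over-coverage as well as under-coverage, and our bound on it is for the uniform prior. Informative priors shift coverage by design, and Theorem 2(i) describes that shift. The tuning uses $c_0$ and, in Theorem 3, the smoothness indices. The construction of Section 4.2 is randomized and has large constants, and we have not studied it numerically.

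## Supplementary materials: proofs

We use one moment bound repeatedly. Let $h$ be a random function that is independent of a batch of size $N\ge k_\ell$, vanishes outside one level-$\ell$ cube, and satisfies $\sup_z\|h(z)\|_p\le M$. For either type of batch, Rosenthal's inequality bounds the conditional $p$th absolute moment of $(\hat P_j-P_j)h$ by
$$C_p\{(P_jh^2/N)^{p/2}+N^{1-p}P_j|h|^p\}.$$
The cube has $P_j$-measure $O(1/k_\ell)$. Hence
$$\|(\hat P_j-P_j)h\|_p\le C_pM(Nk_\ell)^{-1/2},\qquad\|\hat P_jh\|_p\le C_pM/k_\ell.\tag{5}$$

### S1. Proof of Lemma 1

Let $Q_\ell$ be the $L_2(P_1)$ projection onto $\mathcal S_\ell$. Put $A_\ell h(x)=c_0P_1\{K_\ell(x,X)h(X)\}$ and $\kappa=1-c_0^2$.

On one cube, take a Lebesgue-orthonormal polynomial basis $\mathbf p$, so that $|\mathbf p|^2\lesssim k_\ell$. By A2, the matrix $\Sigma=P_1\mathbf p\mathbf p^\top$ has eigenvalues in $[c_0,1/c_0]$. We have $A_\ell=A_\ell Q_\ell$, and $(I-A_\ell)^jQ_\ell$ has kernel
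$$\mathbf p(x)^\top(I-c_0\Sigma)^j\Sigma^{-1}\mathbf p(x').$$
Thus $I-A_\ell$ is a contraction of $L_2(P_1)$, and $(I-A_\ell)^jQ_\ell$ has $L_2(P_1)$ operator norm at most $\kappa^j$. By Minkowski's inequality, its operator norm for $[h]=\sup_x\|h(x)\|_p$ is at most $C_1\kappa^j$, with $C_1$ independent of $p$.

Let $e_t$ be $m_t-m$ or $\rho_t-\rho$. Because $P_0h=P_1(\rho h)$ for functions of $X$, in both cases
$$e_t=(I-A_\ell)e_{t-1}+\xi_t,$$
where $\xi_t\in\mathcal S_\ell$ is centered given the past. The spaces are nested, so $e_t-e_0\in\mathcal S_\ell$. After $j$ steps at level $\ell$,
$$e_t=(I-Q_\ell)e_0+(I-A_\ell)^jQ_\ell e_{t-j}+\sum_{i<j}(I-A_\ell)^i\xi_{t-i}.\tag{6}$$
Enlarge $C_1\ge1$ so that it bounds $[e_0]$ and every $[(I-Q_\ell)e_0]$. Choose $J$ so that $C_1\kappa^J\le1/4$, $2^d\kappa^{2J}\le1/2$ and $\kappa^J\le2^{-10(q+1)}$.

(a) By (5), $[\xi_t]\le C_p\nu^{-1/2}(1+[e_{t-1}])$. Then (6) gives
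$$[e_t]\le C_1+C_1\kappa^j[e_{t-j}]+C_p'\nu^{-1/2}\Big(1+\max_{t'<t}[e_{t'}]\Big).$$
Suppose that $C_p'\nu^{-1/2}(1+6C_1^2)\le1$. Induction gives $[e_t]\le4C_1$ at the end of each level and $[e_t]\le6C_1^2$ throughout.

(b) Let $t^*$ be the last step. Each step after $t$ contracts the contribution of $\xi_t$ by $\kappa$. Therefore
$$\langle h,e_{t^*}-Ee_{t^*}\rangle=\sum_t\langle h_t,\xi_t\rangle,\qquad\|h_t\|\le\kappa^{t^*-t}\|h\|,$$
for deterministic $h_t$, and the summands are uncorrelated. For $m$, the summand is $(\hat P_1-P_1)\{(A_\ell h_t)(Y-m_{t-1})\}$. For $\rho$, it is $(\hat P_0-P_0)A_\ell h_t-(\hat P_1-P_1)(\rho_{t-1}A_\ell h_t)$. By (a), either has variance $O\{\|h_t\|^2/(\nu k_\ell)\}$. The total is at most a constant times
$$\frac{\|h\|^2}{\nu k}\sum_\ell(2^d\kappa^{2J})^{\ell_1-\ell}\lesssim\frac{\|h\|^2}{\nu k}.$$
Summing over an orthonormal basis of $\mathcal S_{\ell_1}$, which has dimension $O(k)$, gives the second claim.

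(c) The mean $Ee_{t^*}$ is obtained by applying the contractions $I-A_\ell$ to $e_0$. This proves the first two claims. Taking expectations in (6) and iterating gives
$$\|Ee_{t^*}\|\le\sum_{\ell=\ell_0}^{\ell_1}\kappa^{J(\ell_1-\ell)}\|(I-Q_\ell)e_0\|+\kappa^{J(\ell_1-\ell_0+1)}\|e_0\|.$$
Taylor's theorem gives $\|(I-Q_\ell)e_0\|\lesssim2^{-\ell\beta}$, and $\ell_1-\ell_0+1\ge\ell_1/10$. By the choice of $J$, both terms are $O(2^{-\ell_1\beta})$. ∎

### S2. Proof of Lemma 2

Fix a fold and suppress its superscripts. The estimators $\tilde m$ and $\tilde\rho$ and the evaluation batches are independent. Put $\bar\phi_j=E\tilde\phi_j$. Since
$$\check\theta+\sum_jP_j\tilde\phi_j=\theta-\langle\tilde\rho-\rho,\tilde m-m\rangle,$$
the fold's estimate equals $\theta-b+\sum_j\hat P_j\phi_j$ plus the two terms
$$\sum_j(\hat P_j-P_j)(\bar\phi_j-\phi_j)-\langle\bar\rho-\rho,\tilde m-\bar m\rangle-\langle\tilde\rho-\bar\rho,\bar m-m\rangle,$$
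$$\sum_j(\hat P_j-P_j)(\tilde\phi_j-\bar\phi_j)-\langle\tilde\rho-\bar\rho,\tilde m-\bar m\rangle.$$
Let $R_1$ and $R_2$ be $\sqrt n$ times their averages over the folds.

Here $\nu k\asymp n$. Use Lemma 1 and the identity $\tilde\phi_1-\bar\phi_1=(\tilde\rho-\bar\rho)(Y-\tilde m)-\bar\rho(\tilde m-\bar m)$, together with its analogue for $\bar\phi_1-\phi_1$. They give
$$P_j(\bar\phi_j-\phi_j)^2\lesssim(\eta+|\check\theta-\theta|)^2,\qquad EP_j(\tilde\phi_j-\bar\phi_j)^2\lesssim k/n.\tag{7}$$
By Lemma 1(b), the first two inner products have variance $O(\eta^2/n)$. The third has variance $O(E\|\tilde\rho-\bar\rho\|^2/n)=O(k/n^2)$. The norm bounds follow.

Finally, $R_2$ has conditional mean zero given any single fold, while $\mathsf L$ is a sum of functions of single folds. Hence they are uncorrelated. ∎

### S3. Proof of Theorem 1

If $T$ stays away from $0$ and $1$, a Lipschitz log prior changes $N(T,\hat v/n)$ by $O(n^{-1/2})$ in total variation. Also, $|P_n\lambda|$ exceeds a fixed constant only with exponentially small probability. Comparing two normal distributions therefore gives
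$$\mathrm{bvm}_P^2\lesssim E\min\{1,n(T-\theta-P_n\lambda)^2\}+E(\hat v^{1/2}-V^{1/2})^2+n^{-1}.\tag{8}$$

Condition on labels with $N_j\ge c_0n/2$; the complement has exponentially small probability. Apply Lemma 2 with $\check\theta=\theta$. At most two observations per class are unused, so after averaging over the labels,
$$nE(\mathsf L-P_n\lambda)^2\lesssim n^{-1}+\sum_jE\{N_j/(nr_j)-1\}^2\lesssim n^{-1}.$$
This bounds the first term of (8).

Before clipping, $\hat v^{1/2}$ is a seminorm of $(\tilde\phi_0^0,\tilde\phi_1^0)$. By (7), replacing these functions by $(\phi_0,\phi_1)$ changes it by $O(\sqrt{k/n}+\eta)$ in $L_2$. The resulting quantity is within $O(n^{-1/2})$ of $V^{1/2}$ in $L_2$, because the $\phi_j$ are bounded. This proves (3).

For the last claim, $T\to\theta$ in probability. The likelihood in (2) is exponentially small outside any fixed neighborhood of $\theta$. On a small neighborhood the prior density is arbitrarily close to a positive constant. Hence $\Pi_n$ again merges with $N(T,\hat v/n)$. ∎

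### S4. Proof of Theorem 2

**Lemma 3.** Let $S_{ci}$, for $i\le K$ and at most $n^{0.9}$ indices $c$, be independent with $ES_{ci}=\mu_c$ and $\|S_{ci}\|_p\lesssim n^{-0.39}$. Put $S=\sum_cS_{c1}$, $\mu=ES$ and $v_0=\operatorname{var}S$. Suppose that $\delta\ge n^{-0.01}$ and $v_0+2\delta\le v\lesssim1$. Then the variable $W$ drawn from (4) satisfies
$$\mathrm{TV}\{\text{law of }W,\ N(\mu,v)\}\lesssim n^{-a},\qquad E\min\{1,(W-S)^2\}\lesssim v-v_0 .$$

*Proof.* Let $\Psi_c$ be the factors of $\Psi$, and let $\varphi_w$ be the $N(0,w)$ density. Note that $\delta R^2\ge n^{0.01}$.

*Mean of $F$.* For $|\omega|\le R$ we have $|\omega\mu_c|\le n^{-1/3}$. Since $E\Psi_c(\mathrm i\omega)$ is the Taylor polynomial of $e^{\mathrm i\omega\mu_c}$ of degree $K$,
$$|E\Psi(\mathrm i\omega)-e^{\mathrm i\omega\mu}|\lesssim n^{1-(K+1)/3}.$$
Fourier inversion gives
$$\int_{-n}^n|EF(y)-\varphi_v(y-\mu)|\,dy\lesssim n^{-a}.\tag{9}$$
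The normal mass outside $[-n,n]$ is exponentially small, because $|\mu|\lesssim n^{0.51}$.

*Second moment of $F$.* We have $\|\Psi_c(\mathrm i\omega)-1-\mathrm i\omega S_{c1}\|_2\lesssim R^2n^{-0.78}$. Hence
$$E|\Psi_c(\mathrm i\omega)|^2\le1+\omega^2\operatorname{var}S_{c1}+O(R^4n^{-1.17}).$$
Multiplying over $c$ gives $E|\Psi(\mathrm i\omega)|^2\lesssim e^{v_0\omega^2}$. Thus $\sup_y\|F(y)\|_2\lesssim R$.

*A good event.* Put $B=\sum_cS_{c1}(S_{c1}-S_{c2})$, which has mean $v_0$. The Marcinkiewicz–Zygmund inequality gives $\|B-v_0\|_{p/2}\lesssim n^{-0.33}$. By Markov's inequality, the event
$$\mathcal E=\Big\{\max_{c,i}|S_{ci}|\le n^{-1/3},\ |B-v_0|\le\delta\Big\}$$
fails with probability $O(n^{1-p/20})=O(n^{-2a-4})$. On $\mathcal E$, for complex $|z|\le2R$,
$$\log\Psi_c(z)=zS_{c1}-\tfrac12z^2S_{c1}(S_{c1}-S_{c2})+O(R^3/n).$$
Therefore $\Psi(z)=e^{zS-z^2B/2}H(z)$, where $H$ is entire and $H=1+O(n^{-0.07})$ on that disc.

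*Positivity of $F$ on $\mathcal E$.* Put $w=v-B\ge\delta$ and $x=(y-S)/w$. Then
$$F(y)=\frac1{2\pi\mathrm i}\int_{-\mathrm iR}^{\mathrm iR}e^{w(z^2/2-xz)}H(z)\,dz.$$
Move the segment horizontally to real part $x$, stopping at $\pm R$ if $|x|>R$. On the two horizontal sides, $\operatorname{Re}(z^2/2-xz)\le-R^2/2$. If $|x|>R$, the same bound holds on the new vertical side. If $|x|\le R$, the exponential on that side equals $e^{-wx^2/2-w\omega^2/2}$ at $z=x+\mathrm i\omega$. Taking real parts, we obtain uniformly in $y$
$$F(y)=\{1+o(1)\}\varphi_w(y-S)+O(Re^{-\delta R^2/2}).\tag{10}$$

*Mass of $F$ on $\mathcal E$.* We have
$$\int_{-n}^nF=\frac1{2\pi\mathrm i}\int_{-\mathrm iR}^{\mathrm iR}\frac{e^{nz}-e^{-nz}}z\,e^{vz^2/2}\Psi(z)\,dz.$$
Indent the path to the right of zero and separate the two terms. Move the $e^{-nz}$ term to real part $R$ and the $e^{nz}$ term to real part $-R$. The second move crosses a pole with residue $\Psi(0)=1$. The remaining integrals obey the preceding bounds with $y=\pm n$, for which $|x|>R$ because $|S|\le n^{0.6}$. Hence
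$$\int_{-n}^nF=1+O(Re^{-\delta R^2/2}).\tag{11}$$

*Conclusion.* By (10) and (11), on $\mathcal E$ the conditional density of $W$ is within $O(nRe^{-\delta R^2/2})$ of $F$ in $L_1[-n,n]$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $P(\mathcal E^c)+O\{nR\,P(\mathcal E^c)^{1/2}\}=O(n^{-a})$ to the expected distance. With (9), this proves the first claim. The second follows from (10), (11) and $w\le2(v-v_0)$. ∎

*Proof of Theorem 2.* Condition on labels with $|N_j-nr_j|\le k$. The complement has probability at most $2e^{-2k^2/n}$. Extend each class to an infinite i.i.d. sequence, so that all batches are independent Poisson processes. The expected number of observations requested from class $j$ is at most $N_j-k$. Thus the extension is used with probability at most $e^{-k^2/(Cn)}$, and we may work with it.

Let $k_*=k_{\ell_0}$, so that $n^{0.89}\le k_*\le n^{0.9}$. On a level-$\ell_0$ cube, the output of a run depends only on the observations in that cube. Contributions from different cubes are therefore independent.

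By Lemma 1(a) and (5), each of the three pilot averages is a sum of $k_*$ independent terms with $L_p$ norm $O(1/k_*)$. By the Marcinkiewicz–Zygmund and Markov inequalities, each is within $\delta$ of its mean with probability $1-O(n^{-a})$. The means are $P_0\bar m$, $P_0\bar m^2$ and $P_1\{\bar\rho^2(Y-\bar m)^2\}$. They are within $O(\eta)$ of the same expressions in $(m,\rho)$. Hence, with probability $1-O(n^{-a})$,
$$|\check\theta-\theta|+|\hat V-V|\lesssim\delta.$$
Condition on a pilot with this property.

The $S_{ci}$ are independent, and their means do not depend on $i$, by Lemma 1(c). By (5), $\|S_{ci}\|_p\lesssim\sqrt n/k_*\le n^{-0.39}$. Lemma 2 gives $\mu=\sqrt n(\theta-b-\check\theta)$. Because $R_2$ is uncorrelated with $\mathsf L$, it also gives
$$v_0=n\operatorname{var}\mathsf L+O(\delta)=\sum_j\frac n{3n_j}P_j\phi_j^2+O(\delta)=V+O(\delta).$$
Choose $D'$ large and then $\delta_0$ small. Then clipping is inactive and $2\delta\le\hat v-v_0\lesssim\delta$. Lemma 3 applies conditionally and proves (i).

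For (ii), the first replicate uses the first $M_j$ observations of class $j$, with $E|M_j-N_j|\lesssim k$. Hence $nE(\mathsf L-P_n\lambda)^2\lesssim\delta$. Lemmas 2 and 3 give
$$E\min\{1,n(T-\theta-P_n\lambda)^2\}\lesssim\delta+nb^2.$$
The argument of S3 now applies.

For (iii), note that $|b|\le\delta_0^2$. By (i), $T$ stays away from $0$ and $1$ with probability $1-O(n^{-a})$. On that event, $\Pi_n((-\infty,\theta])$ is exponentially close to $\Phi\{(n/\hat v)^{1/2}(\theta-T)\}$, where $\Phi$ is the standard normal distribution function. By (i), the latter has, up to $O(n^{-a})$, the law of $\Phi\{b(n/\hat v)^{1/2}-G\}$ with $G\sim N(0,1)$ independent of $\hat v$. That law is within $O(\sqrt n|b|)$ of the uniform. ∎

### S5. Proof of Theorem 3

**Upper bounds.** Take $\hat m=\hat\rho=0$ and $q\ge\max(\alpha,\beta)$. Lemma 1(c) gives $\eta\lesssim k^{-\gamma/d}$ and $|b|\lesssim k^{-s}$. With $k\asymp n(\epsilon_n^*)^2$, every term in (3) is $O(\epsilon_n^*)$.

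For (iii), take $a=\max(1,s)$ and let $k$ be comparable to a small constant multiple of $n\epsilon^2$. If $c_1$ is small, then $n^{-0.01}\le\delta\le\delta_0$, $\eta\le\delta$ and $\sqrt n\,k^{-s}\le\sqrt\delta$. Theorem 2 gives (iii).

**A family of alternatives.** Let $r_0=r_1=1/2$, and let $X$ be uniform under $P_1$. Split $[0,1]^d$ into halves $D_0$ and $D_1$, and tile $D_1$ by cubes $c$ of side $h$. Let $\chi$ be smooth and supported inside $D_0$, with integral one. Let $\psi\ne0$ be smooth and supported inside the unit cube, with integral zero and sufficiently small Hölder norms. Write $\psi_c$ for $\psi$ rescaled to $c$, with the same height. For signs $\sigma_c,\tau_c$, put
$$\rho=1+h^\alpha\sum_c\sigma_c\psi_c,\qquad m=\tfrac12+t\chi+h^\beta\sum_c\tau_c\psi_c.\tag{12}$$
For small $h$ and $t$ these laws belong to $\mathcal H$, also when either sum is omitted.

Let $M_0$ be the mixture of the laws of the sample with $t=0$ and independent uniform signs. The likelihood factorizes over cubes and classes. Given the data, the signs are therefore independent. Their conditional means $\hat\sigma_c$ and $\hat\tau_c$ depend on the unlabeled and the labeled observations in $c$, respectively.

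Let $\mathcal G$ record, for each observation, its label and the region ($D_0$ or a cube) containing it. Let $N_{jc}$ be the class counts in $c$. Since $\int\psi=0$, $\mathcal G$ is independent of the signs. Given $\mathcal G$, all the $\hat\sigma_c$ and $\hat\tau_c$ are independent and centered.

If $f_\pm$ are the conditional likelihoods of $\sigma_c=\pm1$, then
$$E(\hat\sigma_c^2\mid\mathcal G)=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int(\sqrt{f_+}-\sqrt{f_-})^2 .$$
The same holds for $\hat\tau_c$. Subadditivity of squared Hellinger distance gives
$$E(\hat\sigma_c^2\mid\mathcal G)\lesssim N_{0c}h^{2\alpha},\qquad E(\hat\tau_c^2\mid\mathcal G)\lesssim N_{1c}h^{2\beta}.\tag{13}$$

**The bound $\mathrm{bvm}\gtrsim n^{-\gamma/(2\gamma+d)}$.** In $M_0$, retain only the sum with exponent $\gamma$ in (12). Write $\sigma_c$ for its signs and $\hat\sigma_c$ for their conditional means. Then $\theta=1/2$ and
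$$\mathsf T:=\sqrt n(\theta+P_n\lambda)=\text{a statistic}+\sum_c\sigma_cx_c,\qquad x_c=n^{-1/2}h^\gamma\sum_i\varrho_i\psi_c(X_i).$$
Here $\varrho_i=L_i(2Y_i-1)$ if $\rho$ is perturbed, and $\varrho_i=2(1-2L_i)$ if $m$ is perturbed. The summands of $x_c$ are independent and centered. When $nh^d\ge1$, we therefore have $Ex_c^2\asymp h^{2\gamma+d}$ and $Ex_c^4\lesssim(Ex_c^2)^2$.

Choose $h$ so that $nh^{2\gamma+d}$ is comparable to a sufficiently small constant. By (13), $|\hat\sigma_c|\le1$ and the Cauchy–Schwarz inequality, $Ex_c^2\hat\sigma_c^2\le Ex_c^2/2$.

Let $\mathsf T'$ be a conditionally independent copy of $\mathsf T$ given the data. Then
$$E(\mathsf T-\mathsf T')^2=2\sum_cEx_c^2(1-\hat\sigma_c^2)\gtrsim h^{2\gamma},\qquad E(\mathsf T-\mathsf T')^4\le48E\Big(\sum_cx_c^2\Big)^2\lesssim h^{4\gamma}.$$
Since $\min(1,u^2)\ge u^2-u^4$, we get $E\min\{1,(\mathsf T-\mathsf T')^2\}\gtrsim h^{2\gamma}$.

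A median $\hat q$ of $\Pi_n$ satisfies $\min\{1,|\sqrt n\hat q-\mathsf T|\}\lesssim\mathrm{TV}\{\Pi_n,N(\theta+P_n\lambda,V/n)\}$. The pairs $(\hat q,\mathsf T)$ and $(\hat q,\mathsf T')$ have the same law. The triangle inequality gives $\mathrm{bvm}\gtrsim h^\gamma\asymp n^{-\gamma/(2\gamma+d)}$.

**The trade-off.** Define
$$\mathrm{bias}=\sup_{P\in\mathcal H}\big|E\,\Pi_n((-\infty,\theta])-\tfrac12\big|.$$
Integrating over credible levels gives the first inequality below. The Berry–Esseen theorem for $P_n\lambda$ gives the second:
$$\mathrm{bias}\le\mathrm{cal},\qquad\mathrm{bias}\le\mathrm{bvm}+O(n^{-1/2}).\tag{14}$$

Now retain both sums in (12), and put
$$\Lambda=nh^d,\qquad\Delta=\tfrac12\sqrt n\,h^{\alpha+\beta}\textstyle\int\psi^2\asymp n^{1/2-s}\Lambda^s.$$
Assume that $\Lambda\ge1$ and that $\Lambda\Delta^2$ is small.

For $\xi=\pm1$, let $M_\xi$ be the mixture with uniform $\sigma_c$, with $\tau_c=\xi\sigma_c$, and with $t=-\xi\Delta/\sqrt n$. Every component of $M_\xi$ has $\theta=1/2$ exactly. Thus $\Omega=\Pi_n((-\infty,1/2])$ satisfies
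$$|M_1\Omega-M_{-1}\Omega|\le2\,\mathrm{bias}.\tag{15}$$

Put $\zeta_i=2L_i(2Y_i-1)\chi(X_i)$. Averaging over the signs in each cube gives
$$\frac{dM_\xi}{dM_0}=\prod_i\Big(1-\frac{\xi\Delta}{\sqrt n}\zeta_i\Big)\prod_c(1+\xi\hat\sigma_c\hat\tau_c).$$
Under $M_0$, the $\zeta_i$, $\hat\sigma_c$ and $\hat\tau_c$ are independent and centered given $\mathcal G$. The counts are multinomial, so $E\prod_{c\in\mathcal C}N_{0c}N_{1c}\le\Lambda^{2|\mathcal C|}$ for every set $\mathcal C$ of cubes. Using (13) and expanding the product,
$$M_0\Big(\frac{dM_\xi}{dM_0}-1\Big)^2\le\exp\big(C\Delta^2+Ch^{-d}h^{2\alpha+2\beta}\Lambda^2\big)-1\lesssim\Lambda\Delta^2.\tag{16}$$

Let $G_n=(2/n)^{1/2}\sum_iL_i(2Y_i-1)$ and $\Omega^*=\Phi(-G_n)$. Under every component of $M_0$:

- $\sqrt n|\theta-1/2|\le\Delta$ and $V=1/2+O(h^\gamma)$;
- $\lambda-L(2Y-1)$ is centered and uniformly $O(h^\gamma)$.

Therefore
$$\|\Omega-\Omega^*\|_{L_2(M_0)}\lesssim\mathrm{bvm}+h^\gamma+\Delta.\tag{17}$$

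Condition on $\mathcal G$ and the labeled data. This fixes $\Omega^*$, the $\zeta_i$ and the $\hat\tau_c$, while the $\hat\sigma_c$ remain independent and centered. Hence
$$M_\xi\Omega^*=M_0\Big\{\Omega^*\prod_i\Big(1-\frac{\xi\Delta}{\sqrt n}\zeta_i\Big)\Big\}=M_0\Omega^*-\xi\Delta\,M_0\Big(\Omega^*n^{-1/2}\sum_i\zeta_i\Big)+O(\Delta^2).$$
Under $M_0$, the pairs $(L_i(2Y_i-1),\zeta_i)$ are i.i.d., bounded and centered, with a law that does not depend on $h$ or $n$. The covariance of $G_n$ and $n^{-1/2}\sum_i\zeta_i$ is $\sqrt2$. By the central limit theorem and uniform integrability, the last expectation tends to $\sqrt2E\{G\Phi(-G)\}<0$, where $G\sim N(0,1)$. So $|M_1\Omega^*-M_{-1}\Omega^*|\gtrsim\Delta$.

Combining this with (15)–(17) and the Cauchy–Schwarz inequality gives, for some $c_2>0$,
$$\mathrm{bias}\ge\Delta\big\{c_2-C\sqrt\Lambda\,(\mathrm{bvm}+h^\gamma+\Delta)\big\}.\tag{18}$$

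Suppose that $\mathrm{bvm}\le\epsilon$ with $\epsilon_n^*\le\epsilon\le c_1$. Choose $h$ so that $\Lambda$ is within a factor two of $c_3\epsilon^{-2}$, for a small constant $c_3$. Then $\Lambda\ge1$ if $c_1$ is small. The definition of $\epsilon_n^*$ gives
$$\Lambda h^{2\gamma}=\Lambda^{1+2\gamma/d}n^{-2\gamma/d}\lesssim c_3,\qquad\Lambda\Delta^2\asymp\Lambda^{1+2s}n^{1-2s}\lesssim c_3.$$
For small $c_3$ the brace in (18) is thus at least $c_2/2$, and
$$\mathrm{bias}\gtrsim n^{1/2-s}\epsilon^{-2s}.\tag{19}$$
With (14), this proves (ii).

**Completion of (i).** It remains to treat the case $\epsilon_n^*=n^{-(2s-1)/(4s+2)}$. If $\mathrm{bvm}>\epsilon_n^*$, there is nothing to prove. Otherwise (19) with $\epsilon=\epsilon_n^*$ gives $\mathrm{bias}\gtrsim\epsilon_n^*$. Since $n^{-1/2}=o(\epsilon_n^*)$, the second inequality in (14) gives $\mathrm{bvm}\gtrsim\epsilon_n^*$. ∎

## References

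- Bornemann, F. and Deuflhard, P. (1996). The cascadic multigrid method for elliptic problems. *Numer. Math.* 75.
- Breunig, C., Liu, R. and Yu, Z. (2025). Double robust Bayesian inference on average treatment effects. arXiv:2211.16298.
- Calonico, S., Cattaneo, M. and Farrell, M. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28.
- Cheng, G. and Kosorok, M. (2008). Higher order semiparametric frequentist inference with the profile sampler. arXiv:math/0605134.
- Chernozhukov, V., Newey, W. and Singh, R. (2021). A simple and general debiased machine learning theorem with finite sample guarantees. arXiv:2105.15197.
- Díaz, I., Savenkov, O. and Kamel, H. (2019). Non-parametric targeted Bayesian estimation of class proportions in unlabeled data. arXiv:1911.10246.
- Doksum, K. and Lo, A. (1990). Consistent and robust Bayes procedures for location based on partial information. *Ann. Statist.* 18.
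- Hall, P. (1983). Inverting an Edgeworth expansion. *Ann. Statist.* 11.
- Javurek, E., Frauen, D., Wang, Y. and Feuerriegel, S. (2026). Generalized Bayes for causal inference. arXiv:2603.03035.
- Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
- Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
- McClean, A., Balakrishnan, S., Kennedy, E. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
- Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Qiu, H. (2025). Model-agnostic bounds for augmented inverse probability weighted estimators' Wald-confidence interval coverage in randomized controlled trials. arXiv:2512.18898.
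- Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. arXiv:1808.04246.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.
- Sert, G., Chakrabortty, A. and Bhattacharya, A. (2025). Bayesian semiparametric causal inference: targeted doubly robust estimation of treatment effects. arXiv:2511.15904.
- Susmann, H. and Chambaz, A. (2023). Inference in marginal structural models by automatic targeted Bayesian and minimum loss-based estimation. arXiv:2301.10630.
- Wagner, W. (1987). Unbiased Monte Carlo evaluation of certain functional integrals. *J. Comput. Phys.* 71.
- Welch, B. and Peers, H. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *J. R. Stat. Soc. B* 25.
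- Yang, Y., Cheng, G. and Dunson, D. (2015). Semiparametric Bernstein–von Mises theorem: second order studies. arXiv:1503.04493.
- Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. arXiv:2306.06059.
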